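# Sharp finite-scenario reduction for set-robust multiobjective stochastic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set-robust counterpart of a convex stochastic problem with $k$ variables, $d$ essentially bounded losses and a weakly compact set of admissible distributions. We ask how many scenarios, taken from the closed convex hull of that set, are needed to keep a robust solution efficient.

For a strictly efficient solution, $k+1$ scenarios always exclude all competitors outside a prescribed neighborhood. For $k\ge2$, finitely many scenarios exclude all competitors, in every such problem, if and only if all planar linear images of the marginals of the hull are polygons. In that case $k+1$ scenarios suffice for strict efficiency and $k$ for efficiency. For weak efficiency, $\min\{k,d\}$ always suffice. These numbers are optimal, the bound $k$ provided that $d\ge2$.

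When the admissible set is itself convex with polygonal planar images, we characterize strict efficiency by at most $2k$ worst-case scenarios. The results apply to coherent set-valued risk measures generated by such sets.

**AMS subject classification:** 90C29, 90C15, 90C34, 52A35, 91G70

**Keywords:** multiobjective optimization, set-valued robustness, scenario reduction, Helly-type theorems, risk minimization

## 1 Introduction

Let a decision $x$ in a closed convex set $\mathcal X\subseteq\mathbb R^k$ produce $d$ random losses $\varphi_1(x,\omega),\dots,\varphi_d(x,\omega)$, each convex in $x$ and essentially bounded in $\omega$. A *scenario* is a vector $\mathbb Q=(\mathbb Q_1,\dots,\mathbb Q_d)$ of probability measures. It determines the expected losses
$$g(x,\mathbb Q):=\big(\mathbb E_{\mathbb Q_1}[\varphi_1(x,\cdot)],\dots,\mathbb E_{\mathbb Q_d}[\varphi_d(x,\cdot)]\big).$$
Suppose that the scenario is only known to lie in a weakly compact set $\mathcal Q$. The approach of Ehrgott et al. (2014) then leads to the problem
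$$\text{minimize }\ \mathbf F_{\mathcal Q}(x):=\{g(x,\mathbb Q):\mathbb Q\in\mathcal Q\}\qquad\text{s.t. }x\in\mathcal X,\tag{RSO}$$
where sets are compared by the upper set relation.

Hitaj et al. (2025, Theorem 13) relate (RSO) to ordinary multiobjective problems
$$\text{minimize }\ \big(g(x,\mathbb Q^{1}),\dots,g(x,\mathbb Q^{m})\big)\qquad\text{s.t. }x\in\mathcal X.\tag{1}$$
Assuming a subdifferential formula (their Assumption 12), they state that every robust weakly efficient solution is weakly efficient for some problem (1). For strict efficiency they state the corresponding equivalence. Their theorem gives no bound on $m$. Moreover, both implications of the strict statement can fail under its hypotheses, as we show in Subsection 4.2.

Our aim is to determine for which sets $\mathcal Q$ this reduction holds, and the optimal value of $m$, without assuming any subdifferential formula. Scenarios are taken from $\mathcal C:=\operatorname{cl}\operatorname{co}\mathcal Q$, which equals $\mathcal Q$ when $\mathcal Q$ is convex. We call a weakly compact convex set of measures *polyhedral* if all its continuous linear images in the plane are polygons. Such a set can be infinite-dimensional. Our main result, Theorem 7, gives the following picture.

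| Robust solution | Sets $\mathcal Q$ for which reduction holds in every problem ($k\ge2$) | Optimal $m$ |
|---|---|---|
| weakly efficient | all | $\min\{k,d\}$ |
| efficient, $d\ge2$ | exactly those for which every marginal of $\mathcal C$ is polyhedral | $k$ |
| strictly efficient | exactly those for which every marginal of $\mathcal C$ is polyhedral | $k+1$ |
| strictly efficient, up to a prescribed neighborhood | all | $k+1$ |

Efficiency for (1) is only a necessary condition. For convex polyhedral $\mathcal Q$, Theorem 9 gives a necessary and sufficient condition for strict efficiency in terms of $2k$ worst-case scenarios, and $2k$ is optimal for $d\ge2$. For general $\mathcal Q$, Proposition 10 gives exact reduction under quadratic growth, when $\mathcal X$ is a polyhedron and the losses have second-order expansions.

Efficiency for (1) is a form of the multi-scenario efficiency of Botte and Schöbel (2019). Bokrantz and Fredriksson (2017) study robust efficiency by scalarization. Eichfelder et al. (2022) obtain finite vectorizations for the lower set relation, in particular for maps with convex graph. Eichfelder and Quintana (2024) treat the upper relation through semi-infinite reformulations, for weakly efficient solutions only.

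The closest bounds that we know come from convexity theory. In the weak case, the minimax theorem gives $d$ scenarios (see Shapiro and Kleywegt (2002) for $d=1$), and Helly's theorem gives $k+1$, as in Levin (1969). The first row of the table is therefore a small refinement, and the main contribution lies in the other three. In the strict case, Katchalski (1971) gives $2k$ scenarios when $\mathcal Q$ is finite, and the diameter theorem of Bárány et al. (1982) gives $2k$ up to a neighborhood. The number $2k$ is optimal for general families of convex sets. We show that one mixture of scenarios lowers it to $k+1$, whatever the number of objectives. Finite local descriptions of infinite *linear* systems were studied by Anderson et al. (1998). Our finiteness criterion covers nonlinear convex losses and involves only $\mathcal Q$.

Subsection 2.1 collects the tools, Subsection 2.2 proves the main theorem, and Subsection 2.3 treats worst-case scenarios and quadratic growth. Section 3 applies the results to set-valued risk measures. Section 4 contains the examples that prove optimality.

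## 2 Robust multiobjective stochastic problems

### 2.1 Basic notions and tools

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$, with expectation $\mathbb E$. All probability measures are $\sigma$-additive and absolutely continuous with respect to $\mathbb P$. We identify them with their densities, so that scenarios belong to $L^1_d:=(L^1)^d$. We write $\Delta_N$ for the unit simplex of $\mathbb R^N$. Inequalities between vectors are componentwise. Polygons and polytopes are convex hulls of finite sets.

**Definition 1** *A nonempty weakly compact convex subset of $L^1$ or $L^1_d$ is* polyhedral *if its image under every continuous linear map into $\mathbb R^2$ is a polygon.*

Besides Helly's theorem and Blaschke's selection theorem, we use the following results.

**(T1)** (Klee, 1959.) A compact convex subset of $\mathbb R^n$ all of whose planar projections are polygons is a polytope. Hence every finite-dimensional continuous linear image of a polyhedral set is a polytope.

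**(T2)** (James, 1964.) A bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it.

**(T3)** (Strassen, 1965, Theorem 1, applied to directional derivatives.) Let $\psi(x,\omega)$ be integrable in $\omega$ and convex in $x$ on an open convex subset of $\mathbb R^n$. Every subgradient of $\mathbb E[\psi]$ at $x$ equals $\mathbb E[a]$ for an integrable $a$ with $a(\omega)\in\partial\psi(x,\omega)$ a.s.

**(T4)** (Minimax theorem.) Let $C\subseteq\mathbb R^n$ be nonempty and convex, and let $Y_1,\dots,Y_N$ be nonempty weakly compact convex subsets of Banach spaces. Let $\Phi_i(x,y)$ be continuous and linear in $y$, and continuous and convex in $x\in C$ when $y\in Y_i$. If $\max_i\max_{y\in Y_i}\Phi_i(\cdot,y)\ge c$ on $C$, then $\sum_i\lambda_i\Phi_i(\cdot,y_i)\ge c$ on $C$ for some $\lambda\in\Delta_N$ and $y_i\in Y_i$. This is the theorem of Sion (1958), applied to the weakly compact convex set of all tuples $(\lambda_iy_i)_i$.

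**(T5)** (Katchalski, 1971.) If finitely many convex sets in $\mathbb R^k$ intersect in exactly one point, then at most $2k$ of them already do.

### 2.2 Finite reduction of the robust counterpart

**Assumption 2**

- $\mathcal X\subseteq\mathbb R^k$ is nonempty, closed and convex, and is contained in an open convex set $V$.
- Each $\varphi_i:V\times\Omega\to\mathbb R$ is convex in $x$, and $\varphi_i(x,\cdot)\in L^\infty$ for all $x\in V$.
- $\mathcal Q$ is a nonempty set of scenarios that is weakly compact in $L^1_d$.

For a set of scenarios, weak compactness is equivalent to weak\* closedness in the dual of $(L^\infty)^d$, which is the hypothesis of Hitaj et al. (2025). By Krein's theorem, $\mathcal C=\operatorname{cl}\operatorname{co}\mathcal Q$ is weakly compact. So are its *marginals* $\mathcal C_i:=\{\mathbb Q_i:\mathbb Q\in\mathcal C\}$.

**Definition 3** *Let $K$ be $\operatorname{int}\mathbb R^d_+$, $\mathbb R^d_+\setminus\{0\}$ or $\mathbb R^d_+$. Correspondingly, $\bar x\in\mathcal X$ is called*

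- robust weakly efficient, robust efficient *or* robust strictly efficient *if no $x\in\mathcal X\setminus\{\bar x\}$ satisfies $\mathbf F_{\mathcal Q}(x)\subseteq\mathbf F_{\mathcal Q}(\bar x)-K$ (Ehrgott et al., 2014);*
- weakly efficient, efficient *or* strictly efficient for *a nonempty finite set $E\subseteq\mathcal C$ if no $x\in\mathcal X\setminus\{\bar x\}$ satisfies $g(x,\mathbb Q)\in g(\bar x,\mathbb Q)-K$ for all $\mathbb Q\in E$.*

The second item is efficiency in (1) with respect to the product cone $K^m$. In the weak and strict cases it is the usual notion.

In the lemmas and proofs we translate so that $\bar x=0$. We put
$$f(x,\mathbb Q):=g(x,\mathbb Q)-g(0,\mathbb Q),\qquad S(E):=\{x\in\mathcal X: f(x,\mathbb Q)\le0\ \text{ for all }\mathbb Q\in E\}.$$
The sets $S(E)$ are closed and convex and contain $0$. Strict efficiency for $E$ means $S(E)=\{0\}$, and robust strict efficiency implies $S(\mathcal Q)=\{0\}$.

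We start with the lemma that replaces $2k$ by $k+1$. The fact (H) in its proof is the support-constraint argument of Levin (1969) and Calafiore and Campi (2005).

**Lemma 4** *Let $\emptyset\ne\mathcal D\subseteq\mathcal C$ satisfy $S(\mathcal D)=\{0\}$, and let $\varepsilon>0$. There is a set $E$, consisting of at most $k$ elements of $\mathcal D$ and one element of $\operatorname{co}\mathcal D$, such that $|x|<\varepsilon$ on $S(E)$. If $\mathcal D$ is finite, $E$ can be chosen with $S(E)=\{0\}$.*

**Proof.** Since each $S(E)$ is convex and contains $0$, we may assume $\varepsilon<1$ and intersect $\mathcal X$ with the closed unit ball. We use the following fact.

> **(H)** If $E$ is finite and a convex set $C\subseteq\mathcal X$ misses $S(E)$, then $C$ misses $S(E')$ for some $E'\subseteq E$ with at most $k$ elements.

Indeed, Helly's theorem selects at most $k+1$ sets with empty intersection among $C$ and the sets $S(\{\mathbb Q\})$, $\mathbb Q\in E$. One of them is $C$, because the others contain $0$.

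*Step 1: families of fixed size.* For $n\ge1$, consider the $2k$ compact convex sets $\{x\in\mathcal X:\pm x_l\ge1/n\}$. By compactness and (H), each of them misses $S(E')$ for some $E'\subseteq\mathcal D$ with at most $k$ elements. So, with $N=2k^2$, there are tuples $E_n\in\mathcal D^N$ such that
$$S(E_n)\subseteq[-1/n,1/n]^k.$$
If $\mathcal D$ is finite, we instead let every $E_n$ be one fixed tuple, of length $N\ge k$, that lists all of $\mathcal D$.

For a $k$-element set $J\subseteq\{1,\dots,N\}$, let $E_n^J$ be the corresponding subtuple. After passing to a subsequence, $S(E_n^J)$ converges in the Hausdorff metric to a compact set $T_J$, for every $J$.

*Step 2: every convex $\phi:V\to\mathbb R$ with $\phi(0)=0$ is nonnegative on some $T_J$.* The numbers $m_n:=\min_{S(E_n)}\phi$ tend to $0$. By (H), applied to $\{x\in\mathcal X:\phi(x)<m_n\}$, we have $\phi\ge m_n$ on $S(E_n^{J_n})$ for some $J_n$. One set $J$ occurs for infinitely many $n$, and passing to the limit gives $\phi\ge0$ on $T_J$.

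*Step 3: choice of the mixture.* Fix $n_0$ such that $|x|<\varepsilon$ on $S(E_{n_0})$, and write $E_{n_0}=(\mathbb Q^1,\dots,\mathbb Q^N)$. Let $M(x)$ be the $d\times N$ matrix with entries $f_i(x,\mathbb Q^j)$. Put $W:=(0,\infty)^d\times(0,\infty)^N$. By Step 2, the finitely many relatively closed sets
$$W_J:=\{(\lambda,q)\in W:\lambda^\top M(x)q\ge0\ \text{ for all }x\in T_J\}$$
cover $W$. So one of them has an interior point $(\lambda,q)$. By homogeneity we may assume $q\in\Delta_N$. Set $\mathbb Q^*:=\sum_jq_j\mathbb Q^j$.

Let $x\in T_J\cap S(\{\mathbb Q^*\})$. Then $M(x)q\le0$, so $\lambda^\top M(x)q\le0$. Hence the bilinear form with matrix $M(x)$ has a local minimum, of value $0$, at $(\lambda,q)$. Its gradient vanishes there, so its value at $(\lambda+a,q+b)$ is $a^\top M(x)b$. This is nonnegative for all small $a,b$ only if $M(x)=0$. Therefore
$$T_J\cap S(\{\mathbb Q^*\})\subseteq S(E_{n_0}).\tag{2}$$
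By (2) and compactness, $|x|<\varepsilon$ on $S(E_n^J)\cap S(\{\mathbb Q^*\})$ for large $n$. If $\mathcal D$ is finite, then $T_J=S(E_n^J)$ and the right-hand side of (2) is $\{0\}$. ■

The next lemma combines Radon's argument with connectedness, in the spirit of Fenchel's refinement of Carathéodory's theorem. See Danzer et al. (1963) for both ideas.

**Lemma 5** *If $0$ is weakly efficient (resp. efficient) for a finite subset of $\mathcal C$, then it is weakly efficient (resp. efficient) for a subset of $\mathcal C$ with at most $k$ elements.*

**Proof.** With the corresponding cone $K$, let
$$D(\mathbb Q):=\{u\in\mathbb R^k: tu\in\mathcal X\text{ and }f(tu,\mathbb Q)\in-K\text{ for some }t>0\}.$$
By convexity, the defining condition persists when $t>0$ decreases. Thus $D(\mathbb Q)$ is a convex cone that does not contain $0$. Moreover, $0$ is (weakly) efficient for a finite set $E$ exactly when $\bigcap_{\mathbb Q\in E}D(\mathbb Q)=\emptyset$.

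Suppose that any $k$ of these cones have a common point. We show that any $k+1$ do, which contradicts the hypothesis by Helly's theorem.

First, if $k+1$ of the cones, say $D_0,\dots,D_k$, have no common point, then they cover $\mathbb R^k\setminus\{0\}$. To see this, choose $u_j\in\bigcap_{l\ne j}D_l$ and any nontrivial relation $\sum_jc_ju_j=0$. If the $c_j$ took both signs, the point
$$\sum_{c_j>0}c_ju_j=\sum_{c_j<0}|c_j|u_j$$
would lie in every $D_l$. So we may assume $c\ge0$. No $c_l$ vanishes, since otherwise $0\in D_l$. As no nontrivial relation has a zero coefficient, the relation is unique up to a factor, and the $u_j$ span $\mathbb R^k$. Given $u=\sum_j\beta_ju_j\ne0$, subtract $\min_j(\beta_j/c_j)$ times the relation. This expresses $u$ as a nonnegative combination that omits some $u_l$, so $u\in D_l$.

Second, if $u_n\to u$ and $\mathbb Q^n\to\mathbb Q$ within a segment of $\mathcal C$, then
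$$u\in D(\mathbb Q)\quad\Longrightarrow\quad-u_n\notin D(\mathbb Q^n)\ \text{ for large }n.\tag{3}$$
Indeed, $f_i(tu,\mathbb Q)<0$ for some $i$ and $t>0$, so $f_i(tu_n,\mathbb Q^n)<0$ for large $n$. Convexity then gives $f_i(-su_n,\mathbb Q^n)>0$ whenever $s>0$ and $-su_n\in V$.

Now fix $\mathbb Q^0,\dots,\mathbb Q^k\in\mathcal C$. For $\tau\in[0,1]$, consider the cones $D((1-\tau)\mathbb Q^j+\tau\mathbb Q^0)$, $j=0,\dots,k$. Let $A$ be the set of $\tau$ for which they have a common point, and $B$ the set of $\tau$ for which they cover $\mathbb R^k\setminus\{0\}$. Then $A\cup B=[0,1]$ and $1\in A$.

If $\tau\in A$ and $u$ is a common point, (3) shows that $-u$ is uncovered for all nearby parameters. Hence $A\cap\operatorname{cl}B=\emptyset$. Suppose next that $\tau_n\in A$ and $\tau_n\to\tau\in B$. Choose common unit vectors $u_n$, which we may assume converge to some $u$. Then $-u$ lies in one of the cones at $\tau$, contradicting (3). Hence $B\cap\operatorname{cl}A=\emptyset$. Since $[0,1]$ is connected, $A=[0,1]$, and in particular $0\in A$. ■

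Exact reduction by these lemmas requires some finite family to start from. The next lemma produces one. Its first step resembles the facial reduction of Borwein and Wolkowicz (1981), and uses the maximal-support argument of Halmos and Savage (1949).

**Lemma 6** *For $i=1,\dots,N$, let $\mathcal P_i\subseteq L^1$ be a polyhedral set of probability measures. Let $\psi_i:V\times\Omega\to\mathbb R$ be convex in $x$, with $\psi_i(x):=\psi_i(x,\cdot)\in L^\infty$ and $\psi_i(0)=0$. Then the system*
$$x\in\mathcal X,\qquad \mathbb E_Q[\psi_i(x)]\le0\quad(Q\in\mathcal P_i,\ i=1,\dots,N)\tag{4}$$
*has a finite subsystem whose solution set has the same linear span as that of (4).*

**Proof.** Call the solution set in $\mathcal X$ of a finite subsystem a *cell*. Choose a cell $S$ of least dimension, and let $L$ be its linear span. We must show that the solutions of (4) span $L$, so we may assume $L\ne\{0\}$. Every cell contained in $S$ has nonempty interior in $L$. From now on, all functions of $x$ are restricted to $V\cap L$.

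*Step 1: linearization on a maximal support.* The set
$$\mathcal N_i:=\{Q\in\mathcal P_i:\mathbb E_Q[\psi_i]\ge0\text{ on }V\cap L\}$$
is closed and convex. If it is empty, put $B_i:=\emptyset$. Otherwise, choose $Q^n\in\mathcal N_i$ such that $\mathbb P(Q^n>0)$ tends to its supremum over $\mathcal N_i$, and put
$$R_i:=\sum_{n\ge1}2^{-n}Q^n\in\mathcal N_i,\qquad B_i:=\{R_i>0\}.$$
Every $Q\in\mathcal N_i$ vanishes a.s. outside $B_i$, since otherwise $(Q+R_i)/2$ would exceed that supremum.

Add the inequalities given by the $R_i$ to those defining $S$, and call the new cell $S$ again. Then $\mathbb E_{R_i}[\psi_i]=0$ on $S$. For $x,x'\in S$ and $t\in[0,1]$, the nonnegative random variable
$$t\psi_i(x)+(1-t)\psi_i(x')-\psi_i(tx+(1-t)x')$$
has zero $R_i$-mean, so it vanishes a.s. on $B_i$. Thus the map $x\mapsto\mathbf 1_{B_i}\psi_i(x)\in L^\infty$ is affine on $S$ and vanishes at $0$. Hence there is a bounded $L$-valued random vector $b_i$ with
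$$\mathbf 1_{B_i}\psi_i(x)=\langle b_i,x\rangle\qquad(x\in S).$$

*Step 2: the cones of constraints.* Give $L\times L^1$ the norm $|y|+\|\nu\|_1$. For $c=(y,\nu)$ in this space, put
$$\Psi_i(x,c):=\langle y,x\rangle+\mathbb E[\nu\psi_i(x)],$$
which is convex in $x$ when $\nu\ge0$. Define a continuous linear map and a convex cone by
$$T_iQ:=\big(\mathbb E_Q[b_i],\ \mathbf 1_{\Omega\setminus B_i}Q\big),\qquad G_i:=\mathbb R_+T_i(\mathcal P_i).$$
On $S$ we have $\mathbb E_Q[\psi_i]=\Psi_i(\cdot,T_iQ)$. So $\{x\in S:\Psi_i(x,c)\le0\}$ is a cell for every $c\in G_i$. We claim that
$$\text{if }c\in G_i\text{ and }\Psi_i(\cdot,c)\text{ vanishes on a cell }S'\subseteq S,\text{ then }c=0.\tag{5}$$
Let $c=(y,\nu)=tT_iQ$ with $t>0$. The convex function $\mathbb E_Q[\psi_i]$ vanishes on a nonempty open subset of $L$, so its global minimum is $0$. Thus $Q\in\mathcal N_i$ and $\nu=0$. Then $\langle y,\cdot\rangle$ vanishes on $S'$, so $y=0$. This proves (5).

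*Step 3: weakly compact bases.* By (T1), every finite-dimensional continuous linear image of $G_i$ is a finitely generated cone, and hence closed. Consider the image under $(y,\nu)\mapsto(y,\mathbb E[\nu])$. It contains no line. Indeed, if it contains $\pm(y,m)$, then $m=0$ and $\pm(y,0)\in G_i$, because $\nu\ge0$ on $G_i$. These two constraints define a cell on which $\langle y,\cdot\rangle=0$, so $y=0$ by (5).

A closed convex cone without lines in a finite-dimensional space admits a linear functional that dominates the norm on it. Consequently, there is a continuous linear functional $\ell_i$ on $L\times L^1$ with
$$\ell_i(c)\ge|y|+\mathbb E[\nu]=\|c\|\qquad(c=(y,\nu)\in G_i).$$
Let $I:=\{i:G_i\ne\{0\}\}$. The constraints with $i\notin I$ hold on all of $S$, so we may assume $I\neq\emptyset$. For $i\in I$, the set $H_i:=\{c\in G_i:\ell_i(c)=1\}$ is bounded and convex, and $G_i=\mathbb R_+H_i$.

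Let $\Lambda$ be a continuous linear map from $L\times L^1$ to a finite-dimensional space. Then $\Lambda(H_i)\times\{1\}$ is a bounded slice of the closed cone $(\Lambda,\ell_i)(G_i)$. Hence $\Lambda(H_i)$ is compact, and
$$\Lambda(\operatorname{cl}H_i)=\Lambda(H_i).\tag{6}$$
In particular, every continuous linear functional attains its supremum on $\operatorname{cl}H_i$. By (T2), $\operatorname{cl}H_i$ is weakly compact.

*Step 4: a Slater point.* The function
$$\Gamma(x):=\max_{i\in I}\ \max_{c\in\operatorname{cl}H_i}\Psi_i(x,c)$$
is finite and convex on $V\cap L$, hence continuous. Suppose that $\Gamma\ge0$ on $S$. By (T4), there are convex weights $\lambda_i$ and points $c_i=(y_i,\nu_i)\in\operatorname{cl}H_i$ such that $0$ minimizes $\sum_{i\in I}\lambda_i\Psi_i(\cdot,c_i)$ over $S$. Hence there are subgradients $z_i$ of $\Psi_i(\cdot,c_i)$ at $0$ with
$$\sum_{i\in I}\lambda_i\langle z_i,x\rangle\ge0\qquad(x\in S).$$

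By (T3), applied to $\nu_i\psi_i$, we can write $z_i=y_i+\mathbb E[\nu_ia_i]$ with $a_i(\omega)\in\partial\psi_i(0,\omega)$ a.s. On $\{\nu_i=0\}$ we use any measurable selection, and one exists by (T3) applied to $\psi_i$. The inequalities $\pm\langle a_i,x\rangle\le\psi_i(\pm x)$, for small $x\in L$, show that $a_i$ is essentially bounded.

So (6) applies to the map $(y,\nu)\mapsto y+\mathbb E[\nu a_i]$. It gives $c_i'=(y_i',\nu_i')$ in $H_i$ itself with $y_i'+\mathbb E[\nu_i'a_i]=z_i$. Since $\nu'_i\ge0$, we have $\Psi_i(x,c_i')\ge\langle z_i,x\rangle$, and therefore
$$\sum_{i\in I}\lambda_i\Psi_i(\cdot,c_i')\ge0\quad\text{on }S.$$
On the cell $\{x\in S:\Psi_i(x,c_i')\le0\text{ for all }i\in I\}$, every term with $\lambda_i>0$ must vanish. This contradicts (5), because $c_i'\ne0$.

Thus $\Gamma(x^0)<0$ for some $x^0\in S$. All points of $S$ near $x^0$ solve (4), and they span $L$. ■

We can now state the main result.

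**Theorem 7** *Under Assumption 2, the following statements hold.*

**(a)** *Every robust weakly efficient solution is weakly efficient for a set of at most $\min\{k,d\}$ scenarios of $\mathcal C$.*

**(b)** *Let $\bar x$ be robust strictly efficient and let $\varepsilon>0$. There is a set $E$ of at most $k+1$ scenarios of $\mathcal C$ such that*
$$x\in\mathcal X,\quad g(x,\mathbb Q)\le g(\bar x,\mathbb Q)\ \text{ for all }\mathbb Q\in E\qquad\Longrightarrow\qquad|x-\bar x|<\varepsilon.$$

**(c)** *Suppose that every $\mathcal C_i$ is polyhedral. Then every robust strictly efficient solution is strictly efficient for a set of at most $k+1$ scenarios of $\mathcal C$, and every robust efficient solution is efficient for a set of at most $k$ scenarios of $\mathcal C$.*

**(d)** *Suppose that some $\mathcal C_i$ is not polyhedral, and let $k\ge2$. Then there are a closed convex set $\mathcal X\subseteq\mathbb R^k$, losses linear in $x$, and a robust strictly efficient solution that is not strictly efficient for any finite subset of $\mathcal C$. If $d\ge2$, it is not even efficient for any such subset.*

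**(e)** *The bounds $\min\{k,d\}$ and $k+1$ are optimal for all $k,d\ge1$. The bound $k$ is optimal for all $k\ge1$ and $d\ge2$.*

**Proof.** (a) If some $x\in\mathcal X$ had $f_i(x,\mathbb Q)<0$ for all $i$ and all $\mathbb Q\in\mathcal Q$, then $0$ would not be robust weakly efficient. So $\max_i\max_{\mathbb Q\in\mathcal C}f_i(\cdot,\mathbb Q)\ge0$ on $\mathcal X$. By (T4), there are $\lambda\in\Delta_d$ and $\mathbb Q^1,\dots,\mathbb Q^d\in\mathcal C$ with $\sum_i\lambda_if_i(\cdot,\mathbb Q^i)\ge0$ on $\mathcal X$. Hence $0$ is weakly efficient for these $d$ scenarios. Lemma 5 gives the bound $k$.

(b) Apply Lemma 4 with $\mathcal D=\mathcal Q$.

(c) Let $L$ be the linear span of $S(\mathcal C)$. Apply Lemma 6 with $\mathcal P_i=\mathcal C_i$ and $\psi_i(x,\omega)=\varphi_i(x,\omega)-\varphi_i(0,\omega)$. Each selected measure is the corresponding component of a scenario in $\mathcal C$. We obtain a nonempty finite set $E\subseteq\mathcal C$ with $S(E)\subseteq L$.

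If $0$ is robust strictly efficient, then $L=\{0\}$, and Lemma 4 with $\mathcal D=E$ gives the claim.

If $0$ is robust efficient, take $x^0$ in the relative interior of $S(\mathcal C)$. Some $\mathbb Q^0\in\mathcal Q$ has $f(x^0,\mathbb Q^0)=0$. Otherwise $x^0\ne0$ and $\mathbf F_{\mathcal Q}(x^0)\subseteq\mathbf F_{\mathcal Q}(0)-(\mathbb R^d_+\setminus\{0\})$. Each convex function $f_i(\cdot,\mathbb Q^0)$ thus attains its maximum over $S(\mathcal C)$ at a relative interior point. It therefore vanishes on $S(\mathcal C)$, and so it is nonnegative on $V\cap L\supseteq S(E)$. Hence $0$ is efficient for $E\cup\{\mathbb Q^0\}$, and Lemma 5 applies.

(d) After relabeling, there is $Z\in(L^\infty)^2$ such that the compact convex set $\Pi:=\{\mathbb E_Q[Z]:Q\in\mathcal C_1\}$ is not a polygon. Choose a convergent sequence of distinct extreme points $p_n$ of $\Pi$. By translating $Z$ and passing to a subsequence, we may assume
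$$p_n\to0\in\Pi,\qquad p_n\ne0,\qquad p_n/|p_n|\to v.$$
A line contains at most two extreme points, so we may also assume that all $p_n$ lie strictly on one side of $\mathbb Rv$.

No point $tv$ with $t>0$ belongs to $\Pi$. Otherwise $p_n$ would lie in the interior of the triangle with vertices $0,tv,p_1$ for large $n$. Separating this open ray from $\Pi$ gives a unit vector $\xi$ with $\langle\xi,\cdot\rangle\le0$ on $\Pi$ and $\langle\xi,v\rangle\ge0$. Since $p_n/|p_n|\to v$, in fact $\langle\xi,v\rangle=0$. Express $Z$ in the orthonormal basis $(v,\xi)$. Then:

1. every $y\in\Pi$ satisfies either $y_2<0$, or $y_2=0$ and $y_1\le0$;
2. if $x_1>0$, then $x_1y_1+x_2y_2>0$ for some $y\in\Pi$, namely $y=p_n$ with $n$ large.

Take
$$\mathcal X:=\{x:x_2^2\le x_1,\ x_l=0\text{ for }l\ge3\},\qquad\varphi_1:=x_1Z_1+x_2Z_2,\qquad\varphi_i:=-x_2\quad(i\ge2).$$
Here $\mathbf F_{\mathcal Q}(0)=\{0\}$, and every $x\in\mathcal X\setminus\{0\}$ has $x_1>0$. By property 2, $g_1(x,\mathbb Q)>0$ for some $\mathbb Q\in\mathcal C$, and hence for some $\mathbb Q\in\mathcal Q$. So $0$ is robust strictly efficient.

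Let $E\subseteq\mathcal C$ be finite, and put $x(s):=(s^2,s,0,\dots,0)\in\mathcal X$. By property 1, $g_1(x(s),\mathbb Q)\le0$ for all $\mathbb Q\in E$ when $s>0$ is small. Also $g_i(x(s),\mathbb Q)=-s<0$ for $i\ge2$. This proves (d).

(e) The three examples are given in Subsection 4.1. ■

**Remark 8** If $\mathcal Q$ is not convex and the scenarios must belong to $\mathcal Q$, then (a) holds with $k+1$ scenarios, by the argument of Levin (1969). The compact convex sets
$$\{x\in\mathcal X:|x|\le1,\ \max_if_i(x,\mathbb Q)\le-1/n\},\qquad\mathbb Q\in\mathcal Q,$$
have empty intersection, so $k+1$ of them do. Let $E$ be a weak cluster point in $\mathcal Q^{k+1}$ of the selected tuples. A point that strictly improves every objective on $E$ would, after scaling into the unit ball, lie in all selected sets for infinitely many $n$. So $0$ is weakly efficient for $E$. Thus Theorem 13(a) of Hitaj et al. (2025) does not need their Assumption 12.

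### 2.3 Worst-case scenarios and growth conditions

For $w\in\Delta_d$, let $h(x,w):=\max_{\mathbb Q\in\mathcal Q}\langle w,g(x,\mathbb Q)\rangle$. We call $(w,\mathbb Q)\in\Delta_d\times\mathcal Q$ a *worst-case pair* at $\bar x$ if $\langle w,g(\bar x,\mathbb Q)\rangle=h(\bar x,w)$. Such pairs give an equivalence.

**Theorem 9** *Let Assumption 2 hold, and let $\mathcal Q\subseteq L^1_d$ be convex and polyhedral. A point $\bar x\in\mathcal X$ is robust strictly efficient if and only if there are $m\le2k$ worst-case pairs $(w^j,\mathbb Q^j)$ at $\bar x$ such that*
$$\max_{j\le m}\ \langle w^j,g(x,\mathbb Q^j)-g(\bar x,\mathbb Q^j)\rangle>0\qquad\text{for all }x\in\mathcal X\setminus\{\bar x\}.\tag{7}$$
*The bound $2k$ is optimal for all $k\ge1$ and $d\ge2$.*

**Proof.** If $\mathbf F_{\mathcal Q}(x)\subseteq\mathbf F_{\mathcal Q}(0)-\mathbb R^d_+$, then $\langle w,g(x,\mathbb Q)\rangle\le h(0,w)$ for all $w\in\Delta_d$ and $\mathbb Q\in\mathcal Q$. So (7) is sufficient.

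Conversely, let $0$ be robust strictly efficient. By (T1), $\mathbf F_{\mathcal Q}(0)$ is a polytope. Hence there are $w^1,\dots,w^N\in\Delta_d$ with
$$\mathbf F_{\mathcal Q}(0)-\mathbb R^d_+=\{y:\langle w^l,y\rangle\le h(0,w^l),\ l=1,\dots,N\}.\tag{8}$$
Let $\mathcal P_l$ be the set of $\mathbb Q$ for which $(w^l,\mathbb Q)$ is a worst-case pair. It is polyhedral, because each of its planar images is a projection of a face of an image of $\mathcal Q$ in $\mathbb R^3$. We claim that $0$ is the only solution of
$$x\in\mathcal X,\qquad\langle w^l,f(x,\mathbb Q)\rangle\le0\quad(\mathbb Q\in\mathcal P_l,\ l=1,\dots,N).\tag{9}$$

Let $x$ solve (9). For each $l$, the points
$$(\alpha,\beta)=\big(\langle w^l,g(0,\mathbb Q)\rangle-h(0,w^l),\ \langle w^l,f(x,\mathbb Q)\rangle\big),\qquad\mathbb Q\in\mathcal Q,$$
form a polygon. Each vertex has either $\alpha<0$, or $\alpha=0$ and $\beta\le0$. So there is $t\in(0,1]$ such that $\alpha+t\beta\le0$ on all $N$ polygons. By convexity, $g(tx,\mathbb Q)\le g(0,\mathbb Q)+tf(x,\mathbb Q)$. Hence $\mathbf F_{\mathcal Q}(tx)$ is contained in the set (8), which forces $x=0$.

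Equip $\Omega\times\{1,\dots,d\}$ with the product of $\mathbb P$ and the uniform distribution. Regard a scenario as the probability density $(\omega,i)\mapsto\mathbb Q_i(\omega)$. Then (9) is the system (4) for
$$\psi_l(x,(\omega,i)):=d\,w_i^l\big(\varphi_i(x,\omega)-\varphi_i(0,\omega)\big).$$
By Lemma 6, a finite subsystem has solution set $\{0\}$. By (T5), at most $2k$ of its inequalities suffice, which is (7). Optimality is shown in Subsection 4.1. ■

Without polyhedrality, exact reduction can still hold at a given solution. The following condition uses the scalarization of Hitaj et al. (2025), with weights normalized to the simplex:
$$\gamma(x):=\max_{w\in\Delta_d}\big[h(x,w)-h(\bar x,w)\big].$$

**Proposition 10** *Let Assumption 2 hold, let $\mathcal X$ be a polyhedron, and let $\bar x\in\mathcal X$. Suppose that, in the norm of $L^\infty$,*
$$\varphi_i(\bar x+x,\cdot)=\varphi_i(\bar x,\cdot)+\langle a_i,x\rangle+\langle A_ix,x\rangle+o(|x|^2)$$
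*for bounded random vectors $a_i$ and matrices $A_i$. Suppose also that $\gamma(x)\ge c|x-\bar x|^2$ for some $c>0$ and all $x\in\mathcal X$ near $\bar x$. Then $\bar x$ is strictly efficient for a set of at most $k+1$ scenarios of $\mathcal C$. The growth exponent $2$ cannot be replaced by any larger number.*

**Proof.** Near $0$, the set $\mathcal X$ coincides with a closed convex cone $T$. Let $\mathcal M$ be the convex hull of the pairs $(\mathbb E_{\mathbb Q_i}[a_i],\mathbb E_{\mathbb Q_i}[A_i])$, for $\mathbb Q\in\mathcal Q$ and $i\le d$. This set is compact. We claim that for each unit vector $u\in T$, some $(a,A)\in\mathcal M$ satisfies
$$\langle a,u\rangle>0,\qquad\text{or}\qquad\langle a,\cdot\rangle\ge0\text{ on }T\ \text{ and }\ \langle Au,u\rangle\ge c.\tag{10}$$

Suppose that the first alternative never occurs. For $z\in T$, insert $x=tu+t^2z$ into
$$c|x|^2\le\gamma(x)\le\max_{i,\mathbb Q}f_i(x,\mathbb Q).$$
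Drop the nonpositive terms $t\langle a,u\rangle$, divide by $t^2$ and let $t\downarrow0$. This gives
$$\max_{(a,A)\in\mathcal M}\big[\langle a,z\rangle+\langle Au,u\rangle\big]\ge c\qquad(z\in T).$$
By (T4), a single pair $(a,A)$ satisfies this inequality for all $z\in T$. Since $T$ is a cone, the second alternative follows.

A pair as in (10) gives the second-order expansion of a finite convex combination of the functions $f_i(\cdot,\mathbb Q)$. That combination is positive at all small nonzero $x\in T$ whose direction is near $u$. By compactness of the set of unit vectors in $T$, the point $0$ is isolated in $S(E)$ for some finite $E\subseteq\mathcal Q$. Convexity gives $S(E)=\{0\}$, and Lemma 4 applies. The last assertion is proved in Subsection 4.2. ■

## 3 Link with set-valued risk measures

Hitaj et al. (2025, Section 3.2) associate with $\mathcal Q$ the set-valued risk measure
$$\mathbf R(\mathbf X):=\{\mathbb E_{\mathbb Q}[-\mathbf X]:\mathbb Q\in\mathcal C\}-\mathbb R^d_+,\qquad\mathbf X\in(L^\infty)^d,$$
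where expectations are componentwise. See Hamel and Heyde (2010) for the general theory. The marginals define the scalar coherent risk measures
$$\rho_i(X):=\max_{Q\in\mathcal C_i}\mathbb E_Q[-X].$$

For data as in Assumption 2, consider the positions $\mathbf X(x):=-\varphi(x,\cdot)$. Call $\bar x\in\mathcal X$ a *strict risk minimizer* if no other $x\in\mathcal X$ satisfies $\mathbf R(\mathbf X(x))\subseteq\mathbf R(\mathbf X(\bar x))$.

**Corollary 11** *Fix $k\ge2$ and a nonempty weakly compact set $\mathcal Q$ of scenarios. The following are equivalent.*

1. *For all $\mathcal X$ and $\varphi$ as in Assumption 2, every strict risk minimizer is strictly efficient for a finite subset of $\mathcal C$.*
2. *The same holds with subsets of at most $k+1$ elements.*
3. *For all $i$ and all $X,Y\in L^\infty$, the function $t\mapsto\rho_i(X+tY)$ on $\mathbb R$ is a maximum of finitely many affine functions.*

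**Proof.** Strict risk minimizers are exactly the robust strictly efficient solutions for the admissible set $\mathcal C$. The function $(s,t)\mapsto\rho_i(sX+tY)$ is the support function of a planar image of $\mathcal C_i$, and every planar image arises in this way. By homogeneity, that image is a polygon exactly when the function has finitely many affine pieces on each of the lines $s=\pm1$. So statement 3 says that every $\mathcal C_i$ is polyhedral. Now apply Theorem 7(c) and (d). ■

**Remark 12** Expected Shortfall at a level $\alpha\in(0,1)$ on an atomless space fails this criterion. Here $\mathcal C_i$ consists of the densities bounded by $1/\alpha$. If $Z$ is uniformly distributed on the unit circle, law invariance shows that $\{\mathbb E_Q[Z]:Q\in\mathcal C_i\}$ is a disc of positive radius.

The criterion holds whenever the marginals are polytopes, and also for some infinite-dimensional sets. Let $r_1,r_2,\dots$ be independent symmetric random signs, and let $\mathcal C_i=\operatorname{cl}\operatorname{co}\{1\pm r_n:n\ge1\}$. For $Z\in(L^\infty)^2$, the vectors $\pm\mathbb E[r_nZ]$ tend to $0$. The convex hull of finitely many of them contains a neighborhood of $0$ in their common span, and so contains all but finitely many of them. Hence every planar image is a polygon. This construction is modeled on the polyhedrality of $c_0$ (Klee, 1960).

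## 4 Illustrative examples

In this section $\Omega$ is finite, $\mathbb P$ is uniform and $\bar x=0$. Unless stated otherwise, $\mathcal X=\mathbb R^k$ and $\mathcal Q$ consists of all scenarios $(q,\dots,q)$ with $q$ a probability vector. This set is a polytope. We denote a scenario by $q$, and the unit mass at $\omega$ by $\delta_\omega$.

### 4.1 Optimality of the bounds

**Weak efficiency needs $\min\{k,d\}$ scenarios.** Let $m:=\min\{k,d\}$, which we may assume is at least $2$. Let $v_1,\dots,v_m$ be the vertices of a simplex in $\mathbb R^{m-1}$ with barycenter $0$. Write $y=(x_1,\dots,x_{m-1})$. On $\Omega=\{1,\dots,m\}$, put
$$\varphi_i(x,\omega):=\langle v_i,y\rangle-x_m\mathbf 1_{\{\omega\ne i\}}\quad(i\le m),\qquad\varphi_i:=\varphi_1\quad(i>m).$$
Since $\mathbf F_{\mathcal Q}(0)=\{0\}$ and $\sum_{i\le m}g_i(x,\delta_i)=0$, the origin is robust weakly efficient.

A set $E$ of fewer than $m$ scenarios omits some $\delta_l$, so $q_l<1$ for all $q\in E$. Choose $y$ with $\langle v_i,y\rangle=-1$ for $i\ne l$, and then choose $x_m>0$ large. Every objective is now negative in every scenario of $E$.

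**Strict efficiency needs $k+1$ scenarios.** Let $v_0,\dots,v_k$ be the vertices of a simplex in $\mathbb R^k$ with barycenter $0$. On $\Omega=\{0,\dots,k\}$, put $\varphi_i(x,\omega):=\langle v_\omega,x\rangle$ for all $i$. The origin is robust strictly efficient.

If $E$ has at most $k$ elements, then $S(E)$ is defined by at most $k$ homogeneous linear inequalities in $\mathbb R^k$, so it contains a ray. Thus $k+1$ is optimal in both (b) and (c) of Theorem 7.

**Efficiency needs $k$ scenarios when $d\ge2$.** On $\Omega=\{1,\dots,k\}$, with $x_0:=0$, put
$$\varphi_1(x,\omega):=x_\omega^2-x_{\omega-1},\qquad\varphi_i(x,\omega):=-x_k\quad(i\ge2).$$
This is the familiar chain of quadratic inequalities from facial reduction. The inequalities $\varphi_1(x,\omega)\le0$ successively force $x_1=\dots=x_k=0$. Since $\mathbf F_{\mathcal Q}(0)=\{0\}$, the origin is robust efficient.

Let $E$ have fewer than $k$ elements, and write $m(q)$ for the largest state charged by $q$. Some state $l$ differs from $m(q)$ for every $q\in E$. Set $x_j=0$ for $j<l$ and $x_j=s>0$ for $j\ge l$. If $m(q)<l$, then $g_1(x,q)=0$. If $m(q)>l$, then $g_1(x,q)\le s^2-q_{m(q)}s<0$ for small $s$. The other objectives equal $-s$. So $0$ is not efficient for $E$.

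**Theorem 9 needs $2k$ pairs when $d\ge2$.** Let $\Omega=\{1,\dots,4k\}$. Let $a_\omega=0$ for odd $\omega$, and let $a_2,a_4,\dots,a_{4k}$ list the vectors $\pm e_1,\dots,\pm e_k$. Put
$$\varphi_1(x,\omega):=\omega+\langle a_\omega,x\rangle,\qquad\varphi_i(x,\omega):=-\omega^2+\langle a_\omega,x\rangle\quad(i\ge2).$$
For $w\in\Delta_d$, the function $\omega\mapsto w_1\omega-(1-w_1)\omega^2$ is maximized at one state or at two consecutive states. Every state is a maximizer for some $w$.

Hence, for each worst-case pair, $\langle w,f(x,q)\rangle$ is a nonnegative multiple of a single form $\pm x_l$, and each of these $2k$ forms occurs. So $0$ is robust strictly efficient, and (7) requires $2k$ pairs.

### 4.2 Limits of the strict reduction

Both examples below have $k=d=1$, smooth losses and a compact convex set $\mathcal Q$. They therefore satisfy the subdifferential formula assumed by Hitaj et al. (2025). Each refutes one implication of their Theorem 13(b).

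**Strict efficiency for finitely many scenarios is not sufficient.** Let $\Omega=\{1,2\}$, $\varphi(x,1)=1+x$ and $\varphi(x,2)=-x$. The origin is strictly efficient for $\{\delta_1,\delta_2\}$. However, $\mathbf F_{\mathcal Q}(-1/2)=\{1/2\}$ and $\mathbf F_{\mathcal Q}(0)=[0,1]$. So the origin is not even robust weakly efficient.

**It is not necessary, even under growth of order $p>2$.** Given $p>2$, define $r>1$ by $p=2+1/(r-1)$. Take
$$\Omega=\{1,2,3\},\qquad\mathcal X=[0,1],\qquad\varphi(x,\cdot)=(x^2,-x,0),\qquad\mathcal Q=\{q\in\Delta_3:q_2\ge q_1^r\}.$$
For small $x>0$, the choice $q_1=(x/2)^{1/(r-1)}$ and $q_2=q_1^r$ gives
$$\gamma(x)\ge q_1x^2-q_2x=\tfrac12q_1x^2=2^{1-p}x^p.$$
Since $\gamma$ is convex and $\gamma(0)=0$, it is positive on $(0,1]$. So the origin is robust strictly efficient.

Each $q\in\mathcal Q$ has either $q_2>0$ or $q_1=q_2=0$. In both cases $g(x,q)\le0=g(0,q)$ for all small $x>0$. Hence $0$ is not strictly efficient for any finite set of scenarios. This also proves that the exponent in Proposition 10 is optimal.
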